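# Certifying the settling time and gain of the singularity-free prescribed-time generalized adaptive Bellman-Ford algorithm is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity-free strategy of Mo, Qin and Dasgupta brings the continuous-time generalized adaptive Bellman-Ford algorithm (GABF) to rest strictly before a prescribed time, so it uses only a finite gain. The resulting bound on that gain, however, grows at least exponentially with the number $n$ of nodes. This paper shows that, unless P = PSPACE, every polynomial-time bound is exponentially conservative on some networks, even when the graph, the kernels and the initial state are known exactly. For every Lipschitz constant $L>1$ there is $c>0$ such that it is PSPACE-hard to distinguish runs whose gain at most doubles from runs whose gain and control input both reach $2^{cn}$. For the underlying fixed time strategy, it is equally hard to distinguish settling times at most $2^{-cn}$ from settling times at least $cn$. These results hold on acyclic graphs of out-degree at most two, with piecewise-affine kernels and exponentially small initial overestimates. For acyclic graphs with piecewise-affine kernels, the settling time and gain can be approximated in polynomial space, and in polynomial time when $L=1$ and the initial errors are polynomially bounded.

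*Key words:* Prescribed-time stabilization, shortest path algorithm, settling time, computational complexity.

## 1 Introduction

The distributed biased min-consensus protocol (DBMC) computes shortest distances by a differential equation in which each node reads only its neighbors (Zhang & Li 2017). It can be made to converge by a deadline with a gain that diverges there (Mo & Wang 2024). The generalized adaptive Bellman-Ford algorithm (GABF) replaces the addition of an edge weight by an increasing kernel, and so covers time-dependent shortest paths. Mo, Qin & Dasgupta (2026, Theorems 5 and 6) proved that GABF settles in finite time under a feedback with two fractional powers. Multiplying that feedback by a diverging gain then makes it settle strictly before the deadline, while the gain is still finite.

To deploy this strategy one needs to know how large the gain will become. The settling-time estimate of Mo et al. (2026) charges an allowance to every node, which gives a gain bound that is at least exponential in the number of nodes. A particular network may settle much sooner, and it is natural to seek an estimate that detects this. The least upper bound on the settling time is known for scalar systems (Aldana-López et al. 2019), and sum-of-squares programs give bounds for some multivariate systems (Kisole, Garg & Peet 2025). The known limitations of prescribed-time control concern measurement noise (Aldana-López et al. 2023) and the integrated gain needed for exact arrival (Abdel Aal et al. 2026). They leave open whether a sharp bound can be computed for a given network.

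This paper shows that, unless P = PSPACE, it cannot be computed efficiently. We construct instances whose stationary value is trivial, but whose transient evaluates a quantified Boolean formula. The contributions are the following.

- **A lower bound with an exponential gap.** For every Lipschitz constant $L>1$, it is PSPACE-hard to approximate the settling time, the largest gain or the peak input within a factor $2^{cn}$, for some $c>0$. The instances are acyclic, have piecewise-affine kernels, and satisfy all the assumptions of Mo et al. (2026), including initial overestimation. For the gain, this factor is optimal on acyclic graphs up to the value of $c$.
- **Matching algorithms.** For acyclic graphs with piecewise-affine kernels, the settling time and gain can be approximated in polynomial space. If the initial errors are polynomially bounded, polynomial time suffices for $L=1$, which includes DBMC. For any fixed $L$, it also suffices for a bound that need only match the worst initial state in a box of inverse-polynomial radius.
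- **An unconditional example.** A node can change its minimizing neighbor $2^{\Omega(n)}$ times before GABF settles.

The closest complexity results are those of Kawamura (2010) for Lipschitz differential equations and of Fearnley, Ibsen-Jensen & Savani (2020) for priced timed games. We follow their plan of laying out a truth table along the time axis and eliminating quantifiers on successively longer time scales. In the former, a time-dependent right-hand side supplies the truth table. The latter uses both minimizing and maximizing nodes. Here the feedback is fixed, every coupling is increasing, and the minimum is the only way to combine two states.

We also borrow two devices. Merging a signal with a delayed copy is the mechanism of the exponential example for asynchronous Bellman-Ford (Lynch 1996). A filter followed by a threshold is a standard model of gate delay (Függer et al. 2020). The new step is an exact cancellation of delays between mirror-image subnetworks, which follows from finite-time settling and the oddness of the feedback. It lets us control exponentially many pulses without solving the differential equations.

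Section 2 fixes the model, and Section 3 gives the lower bound and the algorithms. Section 4 contains the example and Section 5 the conclusions.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, source set $S$ and out-neighbor sets $\mathcal N(i)$. Write $f_{ij}(x)=f_i(x,w_{ij})$ for the kernel on edge $(i,j)$. Any family of edge kernels can be written this way by taking $w_{ij}=j$. The stationary value is
$$
x_i^*=x_i(0)\quad(i\in S),\qquad x_i^*=\min_{j\in\mathcal N(i)}f_{ij}(x_j^*)\quad(i\notin S).
$$
The error is $e=x-x^*$, and $\|\cdot\|$ is the maximum norm.

Fix positive rationals $\beta_1,\beta_2,\gamma,h,T_p$ and rational exponents $0<p<1<m$. Put
$$
\phi(y)=\operatorname{sign}(y)\big(\beta_1|y|^p+\beta_2|y|^m\big).
$$
Source states are constant. The *fixed time strategy* is
$$
\dot x_i=-\phi\Big(x_i-\min_{j\in\mathcal N(i)}f_{ij}(x_j)\Big),\qquad i\notin S. \tag{1}
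$$
The *singularity-free strategy* is, for $0\le t<T_p$,
$$
\dot x_i=-\bar\eta(t)\,\phi\Big(x_i-\min_{j\in\mathcal N(i)}f_{ij}(x_j)\Big),\qquad \bar\eta(t)=\gamma+\frac{2+2h}{T_p-t}. \tag{2}
$$
These are equations (16) and (25) of Mo et al. (2026). The constant gain in their (16) is absorbed into $\phi$. The separate branch of their (25) for a zero residual gives zero velocity, as (2) does.

**Assumption 1.** $G$ is acyclic, $S\ne\emptyset$, and every node outside $S$ has a path to $S$. Nodes are numbered so that $j<i$ for $(i,j)\in E$.

**Assumption 2.** Each $f_{ij}:\mathbb R\to\mathbb R$ is continuous, strictly increasing and piecewise affine, with slopes at most $L$. It is progressive: $f_{ij}(x)\ge x+\zeta$ for some $\zeta>0$.

**Assumption 3.** $x_i(0)>x_i^*$ for all $i\notin S$.

Assumption 2 describes first-in-first-out arrival-time functions with positive travel times, and it forces $L\ge1$. An *instance* lists the graph, the finitely many pieces of each kernel, and $x(0)$. All numbers are rational and written in binary.

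**Definition 1.** The settling time $T_s$ is the first time from which the solution of (1) equals $x^*$. The corresponding time for (2) is $T_p^*$. The *largest gain* and the *peak input* of (2) are
$$
\Gamma=\bar\eta(T_p^*),\qquad U=\sup_{t<T_p}\|\dot x(t)\|.
$$

In terms of errors, (1) reads
$$
\dot e_i=\phi(\mathcal T_i(e)-e_i),\qquad \mathcal T_i(e)=\min_{j\in\mathcal N(i)}f_{ij}(x_j^*+e_j)-x_i^*. \tag{3}
$$
Each $\mathcal T_i$ is nondecreasing and $L$-Lipschitz, and $\mathcal T_i(0)=0$. Define
$$
F(\xi)=\int_0^\xi\frac{dy}{\phi(y)}\le\frac{\xi^{1-p}}{\beta_1(1-p)},\qquad T_0=F(\infty)<\infty .
$$
The next two lemmas are standard comparison facts.

**Lemma 1.** *For bounded piecewise continuous $u$, the equation $\dot v=\phi(u-v)$ has a unique forward solution from each initial value. If $u\le \tilde u+\xi$ after time $t_0$ and the corresponding solutions satisfy $v(t_0)\le\tilde v(t_0)+\xi$, then $v\le\tilde v+\xi$ after $t_0$. If $u$ is constant, then $v$ moves monotonically and reaches $u$ in time $F(|v(t_0)-u|)$.*

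*Proof.* Wherever $v-\tilde v>\xi$, we have $u-v<\tilde u-\tilde v$, so $v-\tilde v$ decreases. This gives comparison, uniqueness and boundedness. Existence follows from Peano's theorem, and the last claim from separation of variables. ∎

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Then (1) has unique forward solutions and preserves the componentwise order. Two solutions with the same source states that are within distance $\xi$ remain within distance $L^n\xi$. If $\|e(t)\|\le\xi$ for all $t\ge t_0$, then $T_s\le t_0+nF(\xi)$.*

*Proof.* Apply Lemma 1 to the nodes in increasing order. For the last claim, $\mathcal T_i(e)=0$ once all nodes $j<i$ have settled. ∎

As in Orlov (2022) and Mo et al. (2026), the solution of (2) at time $t$ is the solution of (1) at time
$$
\tau(t)=\int_0^t\bar\eta=\gamma t+(2+2h)\ln\frac{T_p}{T_p-t}. \tag{4}
$$
Hence $\tau(T_p^*)=T_s$, and Lemma 2 gives
$$
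T_s\le nT_0,\qquad \bar\eta(0)\le\Gamma\le\bar\eta(0)\exp\Big(\frac{nT_0}{2+2h}\Big). \tag{5}
$$
This is the node-by-node estimate of Mo et al. (2026) in the acyclic case. It uses nothing about the instance except $n$.

## 3 The complexity of certification

Sections 3.1–3.3 prove the lower bound, and Section 3.4 gives the algorithms. The longer proofs are deferred to the Appendix. In Sections 3.1–3.3, $L>1$ is fixed, and constants depend only on $L$ and the parameters of (1) and (2).

### 3.1 Blocks that process pulses

We first work with states $v_i$ that will be the negatives of the errors, up to additive constants. The minimum in (3) then becomes a maximum. We also allow couplings with flat pieces, which are removed in the proof of Theorem 1.

A *signal* is a bounded piecewise continuous function on $\mathbb R$ that is constant near $-\infty$. A signal of *amplitude* $a$ takes values in $[-a,a]$. It is *low* when it equals $-a$ and *high* when it equals $a$. Let $\mathsf Nu$ be the response of one node, that is, the solution of $\dot v=\phi(u-v)$ that agrees with $u$ near $-\infty$. Let $\operatorname{sat}_a$ denote clipping to $[-a,a]$.

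Measure states in units of $a$ and time in units of $\sigma(a)=3a^{1-p}/(2\beta_1)$. The feedback becomes $\phi_a(y)=\sigma(a)\phi(ay)/a$. As $a\to0$, it converges locally uniformly to $\phi_0(y)=\frac32\operatorname{sign}(y)|y|^p$. For all sufficiently small $a\ge0$,
$$
y^p\le\phi_a(y)\le2y^p\qquad(0\le y\le2). \tag{6}
$$
We use these units, and assume (6), through Lemma 4. Choose a rational $\lambda\in(1,2]$ with $\lambda^2\le L$, and put $\kappa=(\lambda-1)^2/\lambda$.

**Definition 2.** A *front* of amplitude $A$ is a signal that is low before some time $t_1$ and high from some time $t_2\ge t_1$ on. If $t_1<t_2$, it must be Lipschitz, with derivative at least $\kappa A$ almost everywhere on $(t_1,t_2)$. The front that jumps from $-1$ to $1$ at time $0$ is denoted by $H$.

For a signal of amplitude $A$, define the amplifier
$$
\mathsf Au=\operatorname{sat}_{\lambda A}(\lambda^2\mathsf Nu).
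$$

**Lemma 3.** *For $A\le1$, the amplifier maps fronts of amplitude $A$ to fronts of amplitude $\lambda A$.*

Choose positive integers $N,N'$ such that $b=\lambda^{-N}$ and $M=\lambda^{N'}$ satisfy
$$
8(4b)^p\le\kappa,\qquad \frac{4b}{\kappa}+b^{1-p}<\frac1{64},\qquad M^{1-p}\ge200. \tag{7}
$$
Put $\mu=2(N+N'+1)/(1-p)$. By (6), a node whose input and state lie in $[-1,1]$ settles within $2/(1-p)$ under constant input. Thus a chain of at most $N+N'+1$ such nodes settles within $\mu$.

For signals of amplitude $1$ and $\theta\in\{-1,0,1\}$, define the chain of $N+1$ nodes
$$
\mathsf B^\theta u=\mathsf A^N\operatorname{sat}_b\,\mathsf N\,\operatorname{sat}_{2b}(u-\theta/2).
$$
We abbreviate $\theta=\pm1$ to $\pm$. Since $\phi$ is odd,
$$
\mathsf B^\theta(-u)=-\mathsf B^{-\theta}u. \tag{8}
$$
These chains erase the shape of a front exactly.

**Lemma 4.** *The signal $s=\mathsf B^0H$ is a front that is low for $t\le0$ and high for $t\ge\mu$. Each $\mathsf B^\theta$ maps every front $u$ of amplitude $1$ to a translate $s(\cdot-\alpha)$, with $\alpha\ge0$ if $u$ is low for $t<0$. Moreover,*
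$$
\mathsf B^\theta s=s(\cdot-\alpha^\theta),\qquad \mathsf B^\theta(-s)=-s(\cdot-\alpha^{-\theta}),\qquad 0\le\alpha^-<\alpha^0<\alpha^+\le\mu .
$$
*The delays $\alpha^\theta=\alpha^\theta(a)$ converge to $\alpha^\theta(0)$ as $a\to0$.*

We now return to the original units. For a constant $a_*$ and an integer $J$ to be chosen, *level* $j\in\{0,\dots,J\}$ has
$$
a_j=a_*M^{j-J},\qquad \sigma_j=\sigma(a_j),\qquad \mu_j=\mu\sigma_j .
$$
Let $s_j$ and $\mathsf B_j^\theta$ be the objects of Lemma 4 at amplitude $a_j$. Two more chains change the level.

- In the units of level $j+1$, the signal $s_j$ has amplitude $1/M$ and rises with slope at least $\kappa M^{-p}\ge\kappa/M$. Hence $\mathrm{Up}_j=\mathsf B^0_{j+1}\mathsf A^{N'}$ maps it to a translate of $s_{j+1}$.
- In the units of level $j$, the signal $\operatorname{sat}_{a_j}s_{j+1}$ rises with slope at least $\kappa M^p\ge\kappa$. Hence $\mathrm{Down}_j=\mathsf B_j^0\operatorname{sat}_{a_j}$ maps $s_{j+1}$ to a translate of $s_j$.

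Both chains are odd, so each gives a front and its negative the same nonnegative delay. We call $\mathsf B_j^\theta$, $\mathrm{Up}_j$ and $\mathrm{Down}_j$ *blocks*. By Lemma 1, blocks are causal, time-invariant and order preserving.

For positive integers $N_0,N_1,N_2$, put
$$
\mathrm{Shift}_j=(\mathsf B_j^0)^{N_1},\qquad \mathrm{Grow}_j=(\mathsf B_j^-)^{N_2},\qquad \mathrm{Shrink}_j=(\mathsf B_j^+)^{N_2},
$$
$$
d_j=N_1\sigma_j\alpha^0(a_j),\qquad g_j=N_2\sigma_j\big(\alpha^+(a_j)-\alpha^-(a_j)\big),\qquad \omega_0=N_0\sigma_0\alpha^0(a_0).
$$
We choose these integers and a rational $a_*\le1/2$, independently of $J$, so that (6) holds for $a\le a_*$ and, whenever the indices are levels,
$$
1.9g_j<d_j<2.1g_j,\qquad 200\mu_{j+1}<g_j<\frac{g_{j+1}}{100},\qquad 3\mu_0<\omega_0<5\mu_0. \tag{9}
$$
To do so, first replace every delay by its limit $\alpha^\theta(0)$. Then $g_{j+1}/g_j\ge200$, and a large $N_2$ gives $g_j>200\mu_{j+1}$. Suitable $N_1$ and $N_0$ exist because $0<\alpha^0(0)\le\mu$. By Lemma 4, the strict inequalities persist at all levels when $a_*$ is small.

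**Definition 3.** The *pulse* on $[l,r]$ at level $j$ is
$$
P_j[l,r](t)=\min\{s_j(t-l),\,-s_j(t-r)\}.
$$
We use this formula also when $r<l$. A *train* is a finite maximum of pulses $P_j[l_i,r_i]$ with $l_1<r_1<l_2<\cdots$. The empty train is identically low. A train is *regular* if all widths $r_i-l_i$ and gaps $l_{i+1}-r_i$ are at least $2\mu_j$.

**Lemma 5.** *$\mathrm{Shift}_j$ delays every regular train at level $j$ by $d_j$. The following hold for regular trains and integers $K\ge1$, each up to a nonnegative delay that does not depend on the train.*

1. *$\mathsf B_j^0$ preserves the intervals. So do $\mathrm{Up}_j$ and $\mathrm{Down}_j$, if all widths and gaps are at least $2\mu_{j+1}$.*
2. *If every gap differs from $Kg_j$ by at least $2\mu_j$, then $\mathrm{Grow}_j^K$ replaces each $[l,r]$ by $[l,r+Kg_j]$ and merges overlapping intervals.*
3. *If every width differs from $Kg_j$ by at least $2\mu_j$, then $\mathrm{Shrink}_j^K$ deletes the intervals shorter than $Kg_j$ and replaces each remaining $[l,r]$ by $[l,r-Kg_j]$.*

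The same real number $g_j$ occurs in parts 2 and 3. The reduction never needs its value.

### 3.2 Evaluating a quantified formula

Deciding the truth of a closed quantified Boolean formula with a matrix in conjunctive normal form is PSPACE-complete (Stockmeyer & Meyer 1973). By negation, the same holds for formulas
$$
\Psi=Q_{k-1}z_{k-1}\cdots Q_0z_0\ (C_1\vee\dots\vee C_\ell), \tag{10}
$$
where each term $C_i$ is a consistent conjunction of literals. By repeating terms, we may take $\ell$ to be a power of two. Let $J>k$.

A network runs only for $t\ge0$. A block is *started low* if its nodes are initially at rest for a low input, and *started high* likewise. Its response is then obtained by extending its input to $t<0$ by that constant.

**Lemma 6.** *From $\Psi$ one can construct in polynomial time an acyclic network of blocks at levels $0,\dots,k$, with $O(k\ell)$ nodes and one external input of amplitude $a_0$. Each block is started low or high, and reads one signal or the maximum of two block outputs. Suppose the external input is held low. If $\Psi$ is false, the output is identically low. If $\Psi$ is true, the output is a single regular pulse $P_k[l,r]$ with $l\ge0$.*

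The network first widens a short pulse by $g_0,\dots,g_{k-1}$. It then removes exactly these amounts in reverse order, duplicating the pulses after each removal. This produces one short pulse for each assignment. A second pass up the levels eliminates the quantifiers.

### 3.3 The lower bound

We attach a long chain to this network, in such a way that a disturbance enters the chain precisely when $\Psi$ is false.

**Theorem 1.** *For every $L>1$ there are a rational $c>0$ and a polynomial-time reduction from formulas (10) to instances that satisfy Assumptions 1–3 and have the following properties. There is one source, out-degrees are at most two, each kernel has at most five pieces, $\zeta=1$, $x_i^*=2i$, and $\|e(0)\|\le2^{-cn}$. Under (1):*

1. *If $\Psi$ is true, then $\|e(t)\|\le2^{-cn}$ for all $t$, and $T_s\le2^{-cn}$.*
2. *If $\Psi$ is false, then $\|e(t)\|\ge c$ at some time $t\ge cn$. In particular, $T_s\ge cn$.*

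*The number of nodes is $n=O(k\ell)$, and it can be made to exceed any given constant.*

The time deformation turns this into a gap for the gain and the input.

**Theorem 2.** *After decreasing $c$, the instances of Theorem 1 with sufficiently large $n$ behave as follows under (2).*

1. *If $\Psi$ is true, then $T_p^*\le2^{-cn}$, $\Gamma\le2\bar\eta(0)$ and $U\le2^{-cn}$.*
2. *If $\Psi$ is false, then $T_p-T_p^*\le2^{-cn}$, $\Gamma\ge2^{cn}$ and $U\ge2^{cn}$.*

*Proof.* Let $c_1$ be the constant of Theorem 1. If $\Psi$ is true, then $T_p^*\le T_s/\bar\eta(0)\le2^{-c_1n}/\bar\eta(0)$. For large $n$ this is at most $T_p/2$, so $\Gamma\le2\bar\eta(0)$. By (3), $U\le2\bar\eta(0)\,\phi((1+L)2^{-c_1n})$.

If $\Psi$ is false, some error is at least $c_1$ at a time $t_0<T_p^*$ with $\tau(t_0)\ge c_1n$. By (4),
$$
T_p-t_0\le T_p\exp\Big(-\frac{c_1n-\gamma T_p}{2+2h}\Big).
$$
We have $\Gamma\ge(2+2h)/(T_p-t_0)$. Since the error vanishes before $T_p$, also $U\ge c_1/(T_p-t_0)$. ∎

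**Corollary 1.** *Fix $L>1$ and consider instances satisfying Assumptions 1–3. Unless P = PSPACE:*

1. *Every polynomial-time computable upper bound on $T_s$ is at least $cn$ on infinitely many instances with $T_s\le2^{-cn}$.*
2. *Every polynomial-time computable upper bound on $\Gamma$ is at least $2^{cn}$ on infinitely many instances with $\Gamma\le2\bar\eta(0)$.*

*Unless NP = PSPACE, no sound system of polynomial-size certificates, checkable in polynomial time, proves $\Gamma<2^{cn}$ for all sufficiently large instances with $\Gamma\le2\bar\eta(0)$.*

*Proof.* Otherwise, comparing the bound with $cn$ or $2^{cn}$ would decide (10), apart from finitely many instances that can be tabulated. Certificates as in the last statement would put the true formulas (10) in NP. ∎

By (5), the gain is trivially approximable within $2^{O(n)}$. So, unless P = PSPACE, the best polynomial-time approximation ratio for $\Gamma$ on this class is $2^{\Theta(n)}$. The statement about certificates covers Lyapunov and sum-of-squares certificates that have polynomial size and can be verified in polynomial time.

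**Remark 1.** The proofs of Theorems 1 and 2 use only that $\phi$ is continuous, odd and strictly increasing, with $\phi(y)/y^p\to\beta_1>0$ as $y\downarrow0$ for some $p\in(0,1)$. Choosing another feedback in this class does not remove the obstruction.

### 3.4 Matching algorithms

Let $T_s^\delta$ be the supremum of the settling times over initial states within distance $\delta$ of $x(0)$, with the source states unchanged. Put $R=\max\{1,\|e(0)\|\}$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Given an instance and a rational $\delta\in(0,1)$, one can compute a rational $\widehat T$ with*
$$
T_s\le\widehat T\le T_s^\delta+\delta\le T_s+nF(L^n\delta)+\delta. \tag{11}
$$
*The time is polynomial in the input length, $L$, $R$ and $1/\delta$. The space is polynomial in the input length, with $\delta$ written in binary.*

Simulation in polynomial space is classical for Lipschitz equations (Ko 1983). The additional feature of Theorem 3 is that its time step need not compensate for the amplification $L^n$. Order preservation lets us charge the discretization error to the initial state.

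**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$ be rational. One can approximate $T_s$ within $\varepsilon$, and $\Gamma$ within a factor $1+\varepsilon$, in polynomial space. If $L=1$, the time is polynomial in the input length, $R$ and $1/\varepsilon$. For every fixed $L>1$, distinguishing $T_s\le1$ from $T_s\ge2$ is a PSPACE-complete promise problem.*

*Proof.* In (11), take $\delta$ of the order of a small constant times $L^{-n}(\varepsilon/n)^{1/(1-p)}$. For the gain, invert (4) by bisection and use
$$
\frac{d\ln\bar\eta}{d\tau}=\frac{\dot{\bar\eta}}{\bar\eta^2}\le\frac1{2+2h}.
$$
Hardness is Theorem 1 with $n\ge2/c$. ∎

**Remark 2.** The hard instances use exponentially small numbers. Theorem 3 shows that precision of this kind matters. For fixed $L$ and polynomially bounded $R$, the hardness disappears if the bound need only match the worst initial state in a box of inverse-polynomial radius.

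## 4 An example with exponentially many parent changes

The *current parent* of a node is the neighbor attaining the minimum in (1) or (2). It is the next hop of the route that GABF currently proposes. The construction gives the following result, which needs no complexity assumption.

**Theorem 4.** *For every $L>1$ and $k\ge1$ there is an instance with $O(k)$ nodes and out-degrees at most two, satisfying Assumptions 1–3, in which one node changes its current parent at least $2^k-1$ times before the network settles. This holds under both (1) and (2).*

The instance comes from a formula with a single empty term. A solver that locates every change of the active minimum therefore needs $2^{\Omega(n)}$ steps on it. A different common gain schedule does not help, since it only reparametrizes the same orbit.

## 5 Conclusions

The singularity-free strategy always settles at a finite gain. On acyclic graphs with piecewise-affine kernels and any fixed $L>1$, however, counting the nodes already gives the best polynomial-time approximation ratio for that gain, up to the constant in the exponent, unless P = PSPACE. At $L=1$, with polynomially bounded initial errors, the gain can be approximated efficiently. The difficulty thus enters with the expanding kernels that GABF allows and DBMC does not. We have not settled whether affine kernels suffice for the lower bound, or whether polynomial space suffices on graphs with cycles.

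## Appendix

**Proof of Lemma 3.** Let $u$ be the front, $v=\mathsf Nu$ and $y=u-v$. Since $u$ is nondecreasing, comparison with constants gives $y\ge0$. So $v$ is nondecreasing, and it reaches $A$ in finite time. It suffices to show that $\dot v\ge\kappa A/\lambda$ whenever $|v|<A/\lambda$, since the output then rises with slope at least $\kappa\lambda A$.

Suppose this fails at time $t$. By (6), $\phi_a(y)\ge y$ on $[0,1]$, so $y(t)<\kappa A$. As $\kappa\le1-1/\lambda$, we get $-A<u(t)<A$, and therefore $t_1<t<t_2$.

Almost everywhere on $(t_1,t)$ we have $\dot y\ge\kappa A-\phi_a(y)$. Thus $\phi_a(y)$ cannot fall below $\kappa A/\lambda$ on this interval after reaching that value. It follows that $\dot v<\kappa A/\lambda\le\dot u/\lambda$ almost everywhere on $(t_1,t)$. Integration gives $u(t)+A\ge\lambda(v(t)+A)$, so
$$
y(t)\ge(\lambda-1)(v(t)+A)>(\lambda-1)(1-1/\lambda)A=\kappa A,
$$
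a contradiction. ∎

**Proof of Lemma 4.** Let $u$ be a front of amplitude $1$, and let $v$ be the state of the first node of $\mathsf B^\theta$. By (7), $b<1/4$. The input $\operatorname{sat}_{2b}(u-\theta/2)$ of this node passes from $-2b$ to $2b$ in time at most $4b/\kappa$. During this passage $v$ rises by at most $2(4b)^p\cdot4b/\kappa\le b$, so $v\le-b$ when the passage ends.

Afterwards $v$ solves the autonomous equation $\dot v=\phi_a(2b-v)$. Hence $\operatorname{sat}_bv$ is a translate of one fixed signal, independent of $u$ and $\theta$. This signal is a front, because its slope is at least $\phi_a(b)\ge b\ge\kappa b$. By Lemma 3 and time invariance, $s$ is a front and $\mathsf B^\theta u$ is a translate of it.

If $u$ is low for $t<0$, then $\mathsf B^\theta u\le\mathsf B^\theta H=s$, so the delay is nonnegative. The output becomes high at most $\mu$ later than the input does. This gives $s=1$ on $[\mu,\infty)$ and $\alpha^\theta\le\mu$. The formula for $\mathsf B^\theta(-s)$ follows from (8).

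Now take $u=s$, and let $t^\theta$ be the time at which $s=\theta/2$. The time $t^\theta$ lies within the passage. The state $v$ crosses $-b$ at most
$$
\frac{4b}{\kappa}+\frac{b}{\phi_a(3b)}<\frac1{64}
$$
after the passage begins. Therefore $\alpha^\theta$ differs from $t^\theta$ by a constant independent of $\theta$, plus an error of modulus less than $1/64$. Since $\dot s\le\lambda^2\phi_a(2)\le16$, consecutive times $t^\theta$ differ by at least $1/32$. This proves $\alpha^-<\alpha^0<\alpha^+$, including when $a=0$.

Finally, the node states of the cascade $\mathsf B^\theta\mathsf B^0$ driven by $H$ are bounded and Lipschitz uniformly in $a$. Every uniform limit point on $[0,2\mu]$ as $a\to0$ solves the cascade with feedback $\phi_0$. That solution is unique by the argument of Lemma 1. The Arzelà–Ascoli theorem thus gives uniform convergence, and so
$$
\alpha^\theta=\frac12\int_0^{2\mu}(s-\mathsf B^\theta s)\,dt
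$$
converges as well. ∎

**Proof of Lemma 5.** Let $\mathsf F$ be a block that delays the standard front by $\alpha$ and its negative by $\alpha'$. Put $\hat\mu=\mu_j$ for $\mathsf B_j^\theta$, and $\hat\mu=\mu_{j+1}$ for $\mathrm{Up}_j$ and $\mathrm{Down}_j$. The block is at rest whenever its input has been constant for time $\hat\mu$. An input pulse $P[l,r]$ is low outside $(l,r+\hat\mu)$, and identically low if $r+\hat\mu\le l$. We omit the levels of pulses and prove two facts.

First,
$$
\mathsf FP[l,r]\le P[l+\alpha,r+\alpha'],\quad\text{with equality if }r-l\ge2\hat\mu. \tag{12}
$$
The inequality follows from order preservation, since the pulse lies below both signals in its definition. If $r-l\ge2\hat\mu$, the input is high on $[r-\hat\mu,r]$, so the block is at rest at time $r$. The output is then the response to the rising signal before $r$, and the response to the falling signal after $r$. The first response is high after $r$ and the second is high before $r$, which gives equality.

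Second, let $u_i\le P[l_i,r_i]$ be signals of the input amplitude. Suppose that $l_i$ and $r_i$ increase with $i$ and that $l_{i+1}-r_i\ge2\hat\mu$. Then
$$
\mathsf F\max_iu_i=\max_i\mathsf Fu_i. \tag{13}
$$
Indeed, all these signals are low on every $[l_i-\hat\mu,l_i]$, so the block is at rest at every $l_i$. On $[l_i,l_{i+1}]$, or on $[l_i,\infty)$ for the last index, the maximum equals $u_i$ and the other signals are low.

For $\mathsf B_j^0$, $\mathrm{Up}_j$ and $\mathrm{Down}_j$ we have $\alpha=\alpha'$. So (12) and (13) give part 1 and the claim about $\mathrm{Shift}_j$.

For part 3, each $\mathsf B_j^+$ decreases the widths of the bounding pulses in (12) by $g_j/N_2$ and increases their gaps. Thus (13) applies at every stage. A width of at least $Kg_j+2\mu_j$ stays at least $2\mu_j$, and (12) is an equality throughout. A width of at most $Kg_j-2\mu_j$ ends at most $-2\mu_j$, so its bounding pulse is identically low.

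For part 2, each $\mathsf B_j^-$ increases widths by $g_j/N_2$. Let $u$ be the train, and let $\hat u\ge u$ be obtained by filling the gaps shorter than $Kg_j$. The train $\hat u$ stays regular at every stage, so its image is the claimed train. This bounds the output from above.

From below, the output dominates the images of the individual pulses of $u$, which (12) gives exactly. Their maximum is the same train, because
$$
\max\{P[l,r],P[l',r']\}=P[l,r']\qquad\text{when } l\le l',\ \ r\le r',\ \ l'+\mu_j\le r. \qquad ∎
$$

**Proof of Lemma 6.** Blocks are started low unless stated otherwise. All delays below are nonnegative.

*Step 1: one short pulse.* Feed the external input to $N_0$ blocks $\mathsf B_0^0$ in series, started high. They see the input $-a_0H$. Their output is $-s_0(\cdot-t')$, where $t'=\omega_0-\sigma_0\alpha^0(a_0)\ge2\mu_0$. Feed this to one more block $\mathsf B_0^0$, started low. It sees an upward jump at time $0$, is at rest by time $t'$, and then sees the falling signal. Its output is $P_0[0,\omega_0]$.

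*Step 2: widening.* For $j=0,\dots,k-1$, apply $\mathrm{Grow}_j$ and then $\mathrm{Up}_j$. Put $\omega_{j+1}=\omega_j+g_j$. By (9) and induction,
$$
2\mu_j\le\omega_j\le g_j/50\qquad(0\le j\le k). \tag{14}
$$
Lemma 5 therefore applies at each step. The result is one pulse of width $\omega_k$ at level $k$.

*Step 3: the truth table.* For $z=(z_j,\dots,z_{k-1})\in\{0,1\}^{k-j}$, put
$$
o_j(z)=\sum_{i=j}^{k-1}z_id_i .
$$
Since $d_{i+1}\ge2d_i$, the values of $o_j$ at distinct assignments differ by at least $d_j$.

For each term $C$, attach a separate branch to the output of Step 2. For $j=k-1,\dots,0$, apply $\mathrm{Down}_j$ and then $\mathrm{Shrink}_j$, and call the result $u$. Pass on

- $u$, if $C$ contains $\neg z_j$;
- $\mathrm{Shift}_ju$, if $C$ contains $z_j$;
- $\max\{u,\mathrm{Shift}_ju\}$, otherwise.

We claim that the signal passed on is the train with intervals
$$
D_j+o_j(z)+[0,\omega_j],
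$$
where $z$ ranges over the assignments of $z_j,\dots,z_{k-1}$ consistent with $C$, and $D_j\ge0$ does not depend on $C$. This holds for $j=k$ by Step 2. If it holds for $j+1$, that train is regular by (9) and (14). By Lemma 5, every pulse of $u$ then has width exactly $\omega_{j+1}-g_j=\omega_j$, and the shift supplies the offset $z_jd_j$. The claim follows.

Pass each branch through $\mathsf B_0^0$. Combine the branches in a balanced binary tree of maxima, with a block $\mathsf B_0^0$ after each maximum. All branches receive the same delay, so pulses for the same assignment coincide. The resulting train has one pulse for each assignment that satisfies $C_1\vee\dots\vee C_\ell$.

*Step 4: the quantifiers.* Let $\Psi_j(z_j,\dots,z_{k-1})$ be the formula in which only $z_0,\dots,z_{j-1}$ are quantified. We maintain the following invariant. The signal is a train at level $j$ with exactly one interval for each $z$ that satisfies $\Psi_j$. That interval has width at least $2\mu_j$ and lies in
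$$
D'_j+o_j(z)+[0,g_j/10],
$$
for a common $D'_j\ge0$. Such a train is regular. Step 3 gives the invariant for $j=0$.

Call two intervals siblings if their assignments differ only in $z_j$. The gap between siblings is at most $2.2g_j$. Every other gap is at least $d_{j+1}-2.2g_j>100g_j$. Apply $\mathrm{Grow}_j^3$. By Lemma 5, exactly the siblings merge. An interval without a sibling now has width in $[3g_j,3.1g_j]$. A merged pair has width at least $d_j-0.1g_j+3g_j\ge4.8g_j$.

If $Q_j=\exists$, keep this train. If $Q_j=\forall$, apply $\mathrm{Shrink}_j^4$, which keeps exactly the merged pairs. In both cases there is one interval for each $z$ that satisfies $\Psi_{j+1}$. It has width at least $0.8g_j\ge2\mu_{j+1}$. Up to a common delay, it lies in $o_{j+1}(z)+[0,5.2g_j]$, and $5.2g_j\le g_{j+1}/10$. The gaps also exceed $2\mu_{j+1}$, so applying $\mathrm{Up}_j$ gives the invariant for $j+1$.

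The invariant for $j=k$ is the required conclusion. Each step of each branch uses a bounded number of nodes, so there are $O(k\ell)$ nodes in all. ∎

**Proof of Theorem 1.** Call the network of Lemma 6 the *evaluator*, and let $n_0$ be its number of nodes. This number does not depend on $J$. Put
$$
q=\max\{n_0,q_0\},\qquad J=k+q,\qquad \Lambda=n_0d_k,
$$
where $q_0$ is a large constant. Under constant input, the evaluator comes to rest within $n_0\mu_k$. By (9), $(n_0+1)\mu_k\le\Lambda$.

*Step 1: a timer.* Drive $\mathrm{Shift}_k^{10n_0}\mathsf B_k^0$, started low, with the constant $a_k$, supplied by the source. Its output is $s_k(\cdot-10\Lambda)$. Clip this by $\operatorname{sat}_{a_0}$ and use it as the input of the evaluator. The timer eventually makes every signal high, which will give Assumption 3.

Up to time $10\Lambda$, the evaluator behaves as in Lemma 6. Its output pulse, if there is one, satisfies $0\le l<r\le\Lambda$. From time $11\Lambda$ on, its output is high. So the output is at least $\max\{P_k[l,r],s_k(\cdot-11\Lambda)\}$ if $\Psi$ is true, and at most $s_k(\cdot-9\Lambda)$ if $\Psi$ is false.

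Pass this output through $\mathrm{Shift}_k^{10n_0}$, started low, and call the result $y$. Let $\tilde y=-y$ for $t\ge0$ and $\tilde y=-a_k$ for $t<0$. Order preservation gives
$$
\begin{aligned}
\tilde y&\le\max\{P_k[-\Lambda,\,l+10\Lambda],\ P_k[r+10\Lambda,\,21\Lambda]\}&&\text{if }\Psi\text{ is true},\\
\tilde y&\ge P_k[0,19\Lambda]&&\text{if }\Psi\text{ is false}.
\end{aligned} \tag{15}
$$
The first bound is a regular train with widths at most $12\Lambda$.

*Step 2: the long chain.* Let $\mathsf C$ be the chain that applies, in order:

- $\mathrm{Shrink}_k^{30n_0}$;
- $\mathrm{Grow}_j$ and then $\mathrm{Up}_j$, for $j=k,\dots,J-1$;
- $\mathrm{Shift}_J^q$.

Consider its response to $\tilde y$. By (9), $14\Lambda<30n_0g_k<16\Lambda$. If $\Psi$ is true, (15) and Lemma 5 show that the output of $\mathrm{Shrink}_k^{30n_0}$ is identically low. All later nodes then stay at rest.

If $\Psi$ is false, that output dominates a pulse of width at least $3\Lambda$ with nonnegative left endpoint. By Lemma 5 and order preservation, $\mathsf C\tilde y$ dominates a regular pulse at level $J$ with left endpoint at least $qd_J$. So $\mathsf C\tilde y$ equals $a_*$ at some time $t\ge qd_J$.

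In the actual network we feed $y$ to the mirror image of $\mathsf C$, obtained by exchanging $\mathsf B^+$ and $\mathsf B^-$, and start it high. By oddness, as in (8), its node states are the negatives of those just considered.

The network now has $n$ nodes, with $q\le n=O(q)$. Number them in topological order, with the source as node $1$ and $v_1\equiv0$. For $i>1$,
$$
\dot v_i=\phi\Big(\max_{j\in\mathcal N(i)}\chi_{ij}(v_j)-v_i\Big),\qquad 1\le|\mathcal N(i)|\le2.
$$
Here we have used that nondecreasing maps commute with maxima. Each $\chi_{ij}$ is constant, or is an affine map of slope $1$ or $\lambda^2$ clipped to an interval.

Let $v_i^+$ be the rest state of node $i$ when all signals are high, with $v_1^+=0$. Then $\chi_{ij}(v_j^+)=v_i^+$ on every edge. Both $\chi_{ij}$ and $v_i$ take values in $[-v_i^+,v_i^+]$. Hence the *ideal errors* $\hat e_i=v_i^+-v_i$ lie in $[0,1]$ and satisfy
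$$
\dot{\hat e}_i=\phi\Big(\min_{j\in\mathcal N(i)}\hat\psi_{ij}(\hat e_j)-\hat e_i\Big),\qquad \hat\psi_{ij}(\xi)=v_i^+-\chi_{ij}(v_j^+-\xi)\in[0,1].
$$
We have shown the following.

- In both cases $\|\hat e(0)\|\le2a_k$, since all blocks above level $k$ are started high.
- If $\Psi$ is true, then $\|\hat e(t)\|\le2a_k$ for all $t$.
- If $\Psi$ is false, the last node has $v_n\le-a_*/\lambda^2$ at some time $t\ge qd_J$. As $v_n^+=a_*/\lambda$, its ideal error is then at least $3a_*/4$.

*Step 3: admissible kernels.* Let $\nu=4^{-n}ba_0$. Define
$$
\psi_{ij}(\xi)=(1-\nu)\hat\psi_{ij}(\xi)+\nu\xi\qquad(0\le\xi\le1),
$$
and extend it continuously to $\mathbb R$ with slope $1$. This function has at most five pieces, with slopes in $[\nu,\lambda^2]$. It satisfies $\psi_{ij}(0)=0$ and $\psi_{ij}(\xi)\ge\xi-1$. On $[0,1]$ it differs from $\hat\psi_{ij}$ by at most $\nu$. Set
$$
f_{ij}(x)=2i+\psi_{ij}(x-2j),\qquad x_1(0)=2,\qquad x_i(0)=2i+\hat e_i(0)+\nu\quad(i>1).
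$$
Since $j<i$ on every edge, $f_{ij}(x)\ge x+1$. By induction, $x_i^*=2i$. Thus Assumptions 1–3 hold with $\zeta=1$. All data are rationals with $O(n)$ bits, computable in polynomial time. The real numbers $d_j$, $g_j$ and $\Lambda$ appear only in the analysis.

Let $\epsilon_i=\sup_t|e_i(t)-\hat e_i(t)|$. Lemma 1 gives $\epsilon_1=0$ and $\epsilon_i\le4\max_{j<i}\epsilon_j+\nu$, so $\epsilon_i\le\nu(4^{i-1}-1)/3$. Consequently, for all times and all edges,
$$
|e_i-\hat e_i|\le ba_0,\qquad |\psi_{ij}(e_j)-\hat\psi_{ij}(\hat e_j)|\le ba_0. \tag{16}
$$

It follows that $\|e(0)\|\le3a_k=3a_*M^{-q}$. If $\Psi$ is true, this bound holds for all time, and Lemma 2 gives
$$
T_s\le nF(3a_*M^{-q})=O\big(nM^{-(1-p)q}\big).
$$
If $\Psi$ is false, then $e_n(t)\ge a_*/2$ at some $t\ge qd_J$. Here $d_J$ is a positive constant, because $a_J=a_*$. Since $q\le n=O(q)$, the theorem follows on choosing $c$ small and then $q_0$ large. ∎

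**Proof of Theorem 3.** Choose an integer $W\ge\max\{1,\phi((1+L)(R+2))\}$ within a constant factor of this lower bound. Put $\Delta=\delta/(2nW)$ and $t_k=k\Delta$.

*Enclosures.* Define $\bar e$ node by node, with $\bar e(0)=e(0)$ and $\bar e_i\equiv0$ at the sources. On $[t_k,t_{k+1}]$, let
$$
\dot{\bar e}_i=\phi(u_i^k-\bar e_i),\qquad u_i^k=\mathcal T_i\big(\max\{\bar e(t_k),\bar e(t_{k+1})\}\big),
$$
with a componentwise maximum. This is well defined, since $\mathcal T_i$ reads only nodes $j<i$. Define $\underline e$ in the same way with a componentwise minimum. Every component is monotone on each step. Lemma 1 and induction on $i$ therefore give $\underline e\le e\le\bar e$.

*The enclosures settle by $T_s^\delta$.* For $r=0,\dots,n$, let $y^r$ solve (3) from $e(0)$ increased by $r\delta/n$ at every non-source node. Speeds are at most $W$ while the error norm is at most $R+2$. So each $y^r$ moves by at most $\delta/n$ during $[0,\Delta]$. For $r<n$ and $t\in[0,\Delta]$, this gives
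$$
y^r(t)\le y^{r+1}(0),\qquad y^r(0)\le y^{r+1}(t).
$$
By order preservation and time invariance,
$$
y^r(t)\le y^{r+1}(t')\qquad\text{for all }t,t'\ge0\text{ with }|t-t'|\le\Delta. \tag{17}
$$
We claim that $\bar e_i\le y_i^i$ for every $i$. This is clear at the sources. Suppose it holds for all $j<i$. For $t\in[t_k,t_{k+1}]$, (17) gives
$$
\max\{\bar e_j(t_k),\bar e_j(t_{k+1})\}\le y_j^{j+1}(t)\le y_j^i(t).
$$
Hence $u_i^k\le\mathcal T_i(y^i(t))$, and Lemma 1 proves the claim. Thus $\bar e\le y^n$. Symmetrically, $\underline e$ is bounded below by the solution started $\delta$ below $e(0)$ at the non-source nodes. Both enclosures therefore vanish for $t\ge T_s^\delta$.

*The algorithm.* Choose $\xi>0$ with polynomially many bits such that $nF(2L^n\xi)\le\delta/2$. Compute the enclosures at successive grid points with error at most $\xi$. Stop at the first $k$ for which all computed values have modulus at most $\xi$, and return $\widehat T=t_k+\delta/2$.

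At that point $\|e(t_k)\|\le2\xi$, so Lemma 2 gives $T_s\le\widehat T$. The algorithm stops with $t_k\le T_s^\delta+\Delta$, so $\widehat T\le T_s^\delta+\delta$. Any solution started within $\delta$ of $x(0)$ has error at most $L^n\delta$ from time $T_s$ on. Lemma 2 then gives the last inequality of (11).

*Cost.* By (5), there are at most $Q=\lceil nT_0/\Delta\rceil$ steps. Let $\Phi$ be the time-$\Delta$ map of $\dot y=-\phi(y)$:
$$
\Phi(y)=\operatorname{sign}(y)\,F^{-1}\big(\max\{F(|y|)-\Delta,0\}\big).
$$
Each update has the form $(v,u)\mapsto u+\Phi(v-u)$, which is nonexpansive in the maximum norm by Lemma 1. If each update is computed within $\epsilon$, the largest accumulated error at node $i$ satisfies $\epsilon_i\le L\max_{j<i}\epsilon_j+Q\epsilon$. So $\epsilon=\xi/(nL^nQ)$ suffices. The enclosures are bounded by $L^n(R+1)$, and hence all numbers have polynomially many bits.

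It remains to evaluate $\Phi$. If $d$ is a common denominator of $p$ and $m$, the substitution $y=z^d$ turns $F$ into the integral of the fixed rational function
$$
\frac{d\,z^{d-1-dp}}{\beta_1+\beta_2z^{d(m-p)}},
$$
which has no poles on $[0,\infty)$. Thus $F$ is elementary, and can be evaluated in time polynomial in the number of bits. Since $F'\ge1/\phi(Y)$ on $(0,Y]$, bisection evaluates $\Phi$ in polynomial time too.

The number $Q$ is polynomial in $n$, $L$, $R$ and $1/\delta$, which gives the time bound. Only two grid points and a step counter are stored, which gives the space bound. ∎

**Proof of Theorem 4.** Apply the construction of Theorem 1 to a formula with $k$ variables and one empty term. It has $O(k)$ nodes. In Step 3 of the proof of Lemma 6, consider the first node of the block that reads the last maximum $\max\{u,\mathrm{Shift}_0u\}$. Before the timer acts, this maximum is a regular train of $2^k$ pulses, which come alternately from its two arguments.

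At the right endpoint of each pulse, one argument is high and the other is low. The two values $\hat\psi_{ij}(\hat e_j)$ at this node are then $0$ and $4ba_0$. By (16), the actual values $\psi_{ij}(e_j)$ have the same strict order. So the current parent is unique at these $2^k$ times and alternates between the two neighbors. The network has not settled at any of these times, since both values vanish at $x^*$. By (4), the same holds under (2). ∎
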